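# Saturation of Sums of Random Binary Histograms in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how well a sum of $T$ random binary histograms of depth $p$ approximates a function of $d$ variables, when $T$ is fixed and all leaf values are free. Hang et al. (2021) obtain the squared error $e^{-p/d}$ from about $e^{p/(4d)}$ histograms, while a regular grid with $2^p$ cells achieves $4^{-p/d}$. Without rotation, we show that $O(\log^2 d)$ histograms already reach $e^{-p/d}$. Conversely, $2^{(\log_2 d)^2/5}$ histograms almost surely fail to approximate any given nonconstant Lipschitz function at a rate faster than $e^{-(1+o(1))p/d}$, where $o(1)$ refers to $d\to\infty$. For $T=o(d)$, the same lower bound holds under arbitrary rotations. Thus, in high dimensions and for such $T$, unrotated sums come close to the minimax exponent on $C^{0,\alpha}$ exactly when $\alpha\le 1/\log 4\approx0.72$. We also derive the corresponding convergence rates for least squares regression.

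## 1 Introduction

Gradient boosting (Friedman, 2001) and random forests (Breiman, 2001) both return a sum of regression trees. However the leaf values are fitted, the error of such a predictor is at least the distance from the target to the linear span of the leaves. For one tree, this distance can be computed cell by cell. For several trees the cells overlap, and much less is known.

A standard model is the centered tree, or *binary histogram*, in which every cell is halved along a random coordinate until depth $p$ is reached. For Lipschitz targets and large $d$, its squared approximation error is about $e^{-3p/(4d)}$ (Biau, 2012). Averaging infinitely many such trees improves this to about $e^{-p/d}$, and no further (Klusowski, 2021). Hang et al. (2021) analyze their gradient boosted binary histogram ensemble through regularized risk minimization over the whole span of $T$ possibly rotated histograms. They bound the approximation error of the span by that of the plain average, which gives the order
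$$T^{-1}e^{-3p/(4d)}+e^{-p/d}.\tag{1}$$

Since (1) does not use the freedom in the leaf values, one may hope for much more. Among many trees, most points have a nearly cubic cell in at least one tree, which suggests that the error should approach $4^{-p/d}$ as $T$ increases. We show that the first term of (1) can be removed, but that the second is an obstruction for the whole span. Our contributions are the following.

*(i)* We construct a sum of $O(\log^2d)$ unrotated histograms with squared error $o(e^{-p/d})$. Its exponent is strictly better than that of the infinite average.

*(ii)* Our main result is a lower bound for arbitrary leaf values and every nonconstant Lipschitz target. It shows that the constant $1$ in the exponent of $e^{-p/d}$ is optimal as $d\to\infty$. It covers a superpolynomial number of histograms in $d$ without rotation, and $o(d)$ histograms with any rotations.

*(iii)* We deduce the smoothness threshold $1/\log4$, and convergence rates for least squares whose exponents match as $d\to\infty$.

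Section 2 describes the model, and Section 3 states the results. Section 4 discusses related work and the cases left open. The error analysis is in Section 5, and the proofs are in Section 6.

## 2 Methodology

### 2.1 Notations

Let $d\ge2$ and $[d]:=\{1,\dots,d\}$. We write $\log$ for the natural logarithm and $|v|$ for the Euclidean norm. The positive constants $C,c$ may change from line to line. They may depend on everything that is held fixed, but not on the depth $p$ or the sample size $n$. For $r\geq 1$ and $\theta\ge0$, put
$$\gamma(r):=(r+1)\log\Big(1+\frac1r\Big)=\sum_{i\ge0}\frac{1}{(i+1)(r+1)^i},\qquad \psi(\theta):=-d\log\Big(1-\frac{1-e^{-\theta}}d\Big).$$
The function $\gamma$ decreases from $\gamma(1)=\log4$ to $1$, and $\gamma(r)\le1+1/(2r)$. Moreover,
$$\mathbb E\,e^{-\theta\,\mathrm{Bin}(q,1/d)}=e^{-\psi(\theta)q/d},\qquad \gamma(d-1)-2e^{-\theta}\le\psi(\theta)\le\theta.\tag{2}$$

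### 2.2 Binary Histograms

Fix rotations $R_1,\dots,R_T$. Tree $t$ has axes $e^t_i:=R_t^\top e_i$ and root cell $R_t^\top[-\frac12,\frac12)^d$. Each cell receives an independent uniform label $i\in[d]$ and is halved by a hyperplane normal to $e_i^t$. This continues indefinitely, and $\mathrm P_Z$ denotes the joint law of all labels. Random rotations independent of the labels are covered by conditioning on them.

For a point $x$, let $Z^t_l(x)$ be the label used at step $l$ of its path in tree $t$. Let $A^t_q(x)$ be its cell at depth $q$, and let
$$S^t_{q,i}(x):=\#\{l\le q:Z_l^t(x)=i\}.$$
The side of $A_q^t(x)$ along $e_i^t$ has length $2^{-S^t_{q,i}(x)}$. For fixed $x$, the variables $Z^t_l(x)$ are independent and uniform.

*Without rotation* means that every $R_t$ is the identity and that the input space $\mathcal X$ is the root cube. With rotation, we follow Hang et al. (2021) and take $\mathcal X=(-\frac1{2\sqrt d},\frac1{2\sqrt d})^d$. In both cases, $\mu$ is the uniform distribution on $\mathcal X$ and $\|\cdot\|$ is the norm of $L_2(\mu)$.

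### 2.3 Sums of Binary Histograms

We study the random linear space
$$E_p:=\{g_1+\dots+g_T:\ g_t\text{ is constant on each depth-}p\text{ cell of tree }t\}$$
and the distance $\operatorname{dist}(f,E_p):=\min_{g\in E_p}\|f-g\|$. All depth-$p$ estimators in the theory of Hang et al. (2021) belong to this space, where our $T$ counts all histograms over all boosting rounds.

## 3 Theoretical Results

### 3.1 Fundamental Assumption

Let $\mathcal C^\alpha$, $0<\alpha\le1$, be the set of functions on $\mathcal X$ with $|f(x)-f(y)|\le|x-y|^\alpha$. Denote by $\underline\Gamma$ and $\overline\Gamma$ the lower and upper limits, as $p\to\infty$, of
$$-\frac dp\,\log\sup_{f\in\mathcal C^\alpha}\mathbb E\operatorname{dist}^2(f,E_p).$$
These *approximation exponents* depend on $d$, $T$ and $\alpha$, and larger values are better. The second term of (1) has exponent $1$. The regular grid has exponent $\alpha\log4$, which corresponds to the minimax rate.

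### 3.2 Upper Bound for the Approximation Error

**Theorem 1.** *Without rotation, for all $d$, $T$ and $\alpha$,*
$$\sup_{f\in\mathcal C^\alpha}\mathbb E\operatorname{dist}^2(f,E_p)\le Cp^3e^{-\Gamma_0p/d},\qquad \Gamma_0:=\max_{\theta\ge0}\,\min\Big\{\psi(\theta),\ \alpha\log4-\frac{\theta^2}T\Big\}.$$

**Remark (Number of histograms).** Let $\alpha=1$ and $T\ge5\log^2(9d)$. Taking $\theta=\log(9d)$ gives
$$\Gamma_0\ge\min\Big\{\gamma(d-1)-\frac2{9d},\ \log4-\frac15\Big\}>\gamma(2d-1)>1+\frac1{4d}.\tag{3}$$
Here we used $\gamma(d-1)-\gamma(2d-1)\ge1/(4d)$ and $\gamma(2d-1)\le\gamma(3)<1.16$. The number $\gamma(2d-1)$ is the exponent of $(1-\frac1{2d})^{2p}$, the squared bias of the infinite average (Klusowski, 2021).

### 3.3 Lower Bounds for the Approximation Error

We begin with the elementary bound that comes from the common refinement of the $T$ partitions.

**Proposition 2.** *Without rotation, $\overline\Gamma\le T\psi(T^{-1}\alpha\log4)$.*

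This bound tends to $\alpha\log4$ as $T\to\infty$. Our main theorem uses the additive structure of $E_p$ as well.

**Theorem 3.** *Let $f$ be Lipschitz and nonconstant on $\mathcal X$. Let $k,m$ be positive integers such that one of the following holds.*

*(a) The rotations are arbitrary, $k=1$, $m\ge2$ and $Tm<d$.*

*(b) There is no rotation, $m\ge2^{k+4}$ and $T\le\binom{\lfloor(d-1)/m\rfloor}{k}$.*

*Then for every $\epsilon>0$, almost surely, all sufficiently large $p$ satisfy*
$$\operatorname{dist}^2(f,E_p)\ge\exp\big(-(\gamma(km)+\epsilon)\,p/d\big).$$

**Remark (Saturation).** Theorem 3 applies even to $f(x)=x_1$, so additional smoothness does not help. No bound on the leaf values is assumed.

**Remark (Effect of rotation).** Under any rotations, fewer than $d/2$ histograms have exponent at most $\gamma(2)\approx1.216$, compared with $\log4\approx1.386$. For $T=o(d)$, the bound is $1+O(T/d)$.

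### 3.4 The Exponent in High Dimensions

**Corollary 4.** *Without rotation, the following statements hold.*

*(i) If $d$ is fixed and $\alpha\log4<\gamma(d-1)$, then both exponents equal $\alpha\log4-\Theta(1/T)$ as $T\to\infty$.*

*(ii) If $\alpha=1$, $k$ is a positive integer with $d>16k4^k$, and $5\log^2(9d)\le T\le2^{k^2}$, then*
$$1+\frac1{4d}<\underline\Gamma\le\overline\Gamma\le1+\frac{2^k}d<1+\frac1{4\sqrt d}.$$

*(iii) If $d\to\infty$ and $T\to\infty$ with $\log_2T\le(\log_2d)^2/5$, then both exponents converge to $\min\{1,\alpha\log4\}$.*

### 3.5 Convergence Rates for Least Squares

Let $Y_i=f(X_i)+\varepsilon_i$ for $i\in[n]$, where $X_i\sim\mu$, $\varepsilon_i\sim N(0,1)$, and all these variables and the trees are independent. Let $f_{\mathrm D}$ be any least squares fit in $E_p$.

**Theorem 5.** *Assume that there is no rotation.*

*(i) If $f\in\mathcal C^\alpha$ and $p=\lfloor d\log n/(\Gamma_0+d\log2)\rfloor$, then*
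$$\|f_{\mathrm D}-f\|^2=O_{\mathrm P}\big(n^{-\Gamma_0/(\Gamma_0+d\log2)}\log^3n\big).$$

*(ii) Under the assumptions of Theorem 3, put $\gamma:=\gamma(km)$. For every $\epsilon>0$ and every deterministic sequence of depths with $2^p\le n$, with probability tending to one,*
$$\|f_{\mathrm D}-f\|^2\ge n^{-\gamma/(\gamma+d\log2)-\epsilon}.$$

**Remark (Convergence rate).** By (3), a fixed number of histograms attains $n^{-1/(1+d\log2)}$ for Lipschitz targets. The guarantee of Hang et al. (2021) is essentially $n^{-1/(2+d\log2)}$, with polynomially many histograms in $n$. In the range of Corollary 4(ii), no depth with $2^p\le n$ improves our rate exponent by more than the factor $1+1/(4\sqrt d)$.

## 4 Comments and Discussions

### 4.1 Comparisons with Prior Work

The closest lower bounds concern a single histogram (Hang et al., 2021) or the infinite average (Klusowski, 2021). Neither restricts other choices of leaf values.

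Joint refitting of leaves was proposed by Ren et al. (2015). McCartan and Huang (2026) and Mahler (2026) prove rates of order $n^{-2/3}$, up to logarithms, for joint ridge fits on other random trees. They assume mixed smoothness and use polynomially many trees in $n$. Mahler's lower bounds are for averages and their affine corrections. We know of no earlier lower bound for the span of several random binary histograms that goes beyond their common refinement.

Three ingredients of our proof come from elsewhere. Alternating sums over finite configurations are a classical test for sums of functions (Diliberto and Straus, 1951). Changing the law of a tree along one path is the spine method (Kahane and Peyrière, 1976; Lyons et al., 1995). Averaging a weight over all but one corner of a box is the dual function device of Green and Tao (2008). The new step is a recursion across trees in which, after a short initial stage, only one tree has to be atypical at each depth.

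### 4.2 Comments on the Scope

We do not know whether $\overline\Gamma\le\gamma(d-1)$ holds for every fixed $T$. By Theorem 1, that bound would be optimal in each dimension. With rotations, we have no construction matching Theorem 3(a).

Some restriction on $T$ is necessary. Without rotation, a dyadic cube of side $2^{-\lfloor p/d\rfloor}$ is a cell of a given tree with probability at least $(p+1)^{-d}$, because its shape is the mode of a multinomial law. If $T\ge(p+1)^{d+1}$, a union bound shows that $E_p$ contains all functions constant on these cubes, with probability at least $1-(2/e)^p$. In particular, the barrier does not extend to the growing number of histograms chosen by Hang et al. (2021).

## 5 Error Analysis

### 5.1 Error Analysis for the Upper Bound

We expand $f$ in dyadic cubes and assign each cube to a tree that is well balanced near it.

**Lemma 6.** *Assume that there is no rotation. Let $\theta\ge0$ and $1\le b\le p/d$, and let $W$ be a dyadic cube of side $2^{-b}$. There is a random set $W^\circ\subset W$ with $\mathbf 1_{W^\circ}\in E_p$ and*
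$$\mathbb E\,\mu(W\setminus W^\circ)\le Cp\,\mu(W)\exp\big(\theta^2b/T-\psi(\theta)(p/d-b)\big).$$

### 5.2 Error Analysis for the Lower Bound

We work under the assumptions of Theorem 3, with $r:=km$ and $\gamma:=\gamma(r)$. Fix a best approximation $g_1+\dots+g_T$ as a function of the trees, and let $\rho:=\sum_tg_t-f$. The functions $g_t$ may depend on all the trees in any way.

The idea is to show that a very small $\rho$ forces short increments of every $g_t$ to be too small to add up to those of $f$. We slide an increment of $g_t$ sideways until it lies in one long leaf of tree $t$, where it vanishes. Each slide creates values of $\rho$ and much shorter increments of the other $g_u$. These increments are treated in the same way.

#### 5.2.1 Sliding Directions

**Lemma 7.** *There are sets $B_t\subsetneq[d]$, each divided into $k$ blocks of size $m$, vectors $v_{t,i}$ for $i\in B_t$, and a unit vector $v_*$ with the following properties.*

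*(i) For $i,i'\in B_t$, we have $\langle v_{t,i},e^t_{i'}\rangle=\mathbf 1\{i=i'\}$.*

*(ii) For $u\ne t$, some block $J$ of $B_t$ satisfies $v_{t,i}\perp e^u_{i'}$ for all $i\in J$ and $i'\in B_u$.*

*(iii) We have $v_*\perp e^t_i$ for all $t$ and $i\in B_t$, and $\langle\nabla f,v_*\rangle\neq0$ on a set of positive measure.*

#### 5.2.2 Change of Measure

For $j\notin B_t$, define a weight with mean one on $[d]$ by
$$w_{t,j}(i):=\begin{cases}0,&i=j,\\1+1/r,&i\in B_t,\\1,&\text{otherwise.}\end{cases}$$
A *schedule* $H$ specifies, for each tree $t$, a depth $q_t$, a set $I_t\subset[q_t]$, and an index $j(t,l)\notin B_t$ for each $l\in I_t$. We call a step $l\in I_t$ *tilted against* $j(t,l)$, and the other steps *free*. Put
$$\Lambda_H(x):=\prod_t\prod_{l\in I_t}w_{t,j(t,l)}(Z^t_l(x)),\qquad A_H(x):=\mathcal X\cap\bigcap_tA^t_{q_t}(x).$$
Let $\mathrm Q_H$ be the law of the trees and $x$ with density $\Lambda_H$ relative to $\mathrm P_Z\otimes\mu$, and let $\mathbb E_H$ be its expectation. Under $\mathrm Q_H$, the point $x$ has law $\mu$ and is independent of the labels on its paths. These labels are independent, with law $w_{t,j(t,l)}/d$ at tilted steps and the uniform law elsewhere.

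Write $F_{t,i}:=d\,\mathbb E_HS^t_{q_t,i}(x)$. For $i\in B_t$ this equals $F_t:=q_t+|I_t|/r$, and for $i\notin B_t$ it is at most $q_t$. The *front* of $H$ is $\tau(H):=\max_tF_t$.

Fix a small $\eta>0$, and set
$$\Delta:=\eta p,\qquad p_1:=\lceil6r\Delta\rceil,\qquad p_0:=3Tp_1.$$
We take $\eta$ small enough that $p_0+p_1\le p$ for large $p$. A schedule is *admissible* if
$$\min_t|I_t|\ge p_1,\qquad \max_tq_t\le p+\Delta,\qquad \sum_t|I_t|\le Tp_1+\max_tq_t.\tag{4}$$
In that case $F_t\ge q_t+6\Delta$ for every $t$. The *initial schedule* $H_*$ gives each tree $p_0$ free steps followed by $p_1$ steps tilted against some $j\notin B_t$. It is admissible. With $\tau_*:=\tau(H_*)$, define
$$\delta_*:=2^{-(\tau_*+2\Delta)/d},\qquad \bar\Lambda:=e^{\gamma(Tp_1+p+\Delta)/d+\Delta},\qquad \Omega:=\big\{\|\rho\|^2\le\delta_*^2e^{-\Delta}/\bar\Lambda\big\}.$$
Our aim is to show that $\Omega$ is unlikely. All estimates below hold for large $p$, uniformly over admissible schedules.

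**Lemma 8.** *Let $H$ be admissible.*

*(i) For every vector $h$ and every nonnegative function $\Phi$ of the trees and a point,*
$$\mathbb E_H\big[\mathbf 1\{x+h\in A_H(x)\}\,\Phi(x+h)\big]\le\mathbb E_H\Phi(x).$$

*(ii) Let $0<y\le p$ and $K\ge1$. Outside an event of $\mathrm Q_H$-probability at most $CKe^{-cy^2/p}$, the following hold for all $t$ and $i$:*

- *$|dS^t_{q_t,i}(x)-F_{t,i}|\le y$;*
- *$x+h\in A^t_{q_t}(x)$ whenever $h$ is parallel to $e^t_i$ and $|h|\le K2^{-(F_{t,i}+2y)/d}$;*
- *$A_H(x)$ contains the closed ball of radius $K2^{-(\tau(H)+2y)/d}$ around $x$.*

*(iii) $\mathrm Q_H(\Omega,\ |\rho(x)|>\delta_*)\le Ce^{-cp}$.*

The next lemma shows that further weights at nearby points are almost uncorrelated.

**Lemma 9.** *Fix $t$, $j\notin B_t$ and positive integers $q,\ell,L$, and put*
$$\nu(y):=\prod_{l=q+\ell+1}^{q+\ell+L}w_{t,j}(Z^t_l(y)).$$
*Condition on the first $q$ levels of tree $t$, and let $A$ be a depth-$q$ cell with sides $2^{-S_i}$. Let $y_1,\dots,y_M$, with $M\le2^{k+1}-2$, be random points of $A$ independent of the remaining labels. Suppose that for any two of them, $y$ and $y'$, there is a block $J$ of $B_t$ such that the variables $2^{S_i}\langle y-y',e^t_i\rangle$, $i\in J$, are independent with densities at most $K/2$. Then, for a constant $\beta<1$ depending only on $d,k,m$,*
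$$1\le\mathbb E\,\nu(y_1)\cdots\nu(y_M)\le1+CK^m\beta^\ell.$$

#### 5.2.3 Recursion Across the Trees

For a vector $h$ and $\delta>0$, let
$$\pi(H,t,h;\delta):=\mathrm Q_H\big(\Omega,\ x+h\in A_H(x),\ |g_t(x+h)-g_t(x)|>\delta\big).$$
We call $(H,t,h)$ a *short increment* if $H$ is admissible, $h$ is parallel to some $e^t_j$ with $j\notin B_t$, and $|h|\le2^{-\tau(H)/d}$. Let $\Pi(\tau;\delta)$ be the supremum of $\pi(H,t,h;\delta)$ over short increments with $\tau(H)\ge\tau$. An empty supremum is zero.

**Proposition 10.** *Fix $1/2<\sigma_1<\sigma_2<1$, and put $\lambda:=p^{\sigma_1}$, $L:=\lceil p^{\sigma_2}\rceil$ and $\ell:=\lceil\eta L\rceil$. Let $H$ satisfy $\tau(H)=F_t\ge\tau_*+2\Delta$, and let $j\notin B_t$. Form $H^+$ by appending to tree $t$ first $\ell$ free steps and then $L$ steps tilted against $j$.*

*Suppose that both schedules are admissible, that $h$ is parallel to $e^t_j$, and that $|h|\le2^{-(F_{t,j}(H^+)+\Delta)/d}$. Then, for $\delta\ge C\delta_*$,*
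$$\pi(H,t,h;\delta)\le2^k\pi(H^+,t,h;2^{-k}\delta)+Ce^{-c\lambda^2/p}+C2^{2^kL}\,\Pi(\tau(H);\delta/C).$$

**Proposition 11.** *For every $\sigma\in(1/2,1)$, there is $\sigma'\in(0,1)$ such that, for large $p$,*
$$\Pi\big(\tau_*;\,e^{p^{\sigma'}}\delta_*\big)\le e^{-p^\sigma}.$$

## 6 Proofs

### 6.1 Proofs Related to Section 5.1

**Proof of Lemma 6.** In tree $t$, follow the cells containing $W$ until some coordinate has been split $b$ times. This takes at most $db\le p$ steps, and the last cell still contains $W$. Let $b-N_t$ be the smallest split count of that cell.

If $N_t\ge y\ge1$, two counts differ by at least $y$ while their sum is at most $2b$. Their difference, observed at the splits in these two coordinates, is a simple random walk. The maximal form of Hoeffding's inequality gives $\mathrm P_Z(N_t\ge y)\le d^2e^{-y^2/(4b)}$. Hence $N:=\min_tN_t$ satisfies
$$\mathbb Ee^{\theta N}\le\sum_{y=0}^bd^{2T}e^{\theta y-Ty^2/(4b)}\le Cp\,e^{\theta^2b/T}.$$

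Choose the first tree attaining the minimum, and let $W^\circ$ be the union of its depth-$p$ cells contained in $W$. A point $x\in W$ lies outside $W^\circ$ only if one of its counts at depth $p$ is below $b$. Given the stopped paths, each count stochastically dominates $b-N+\mathrm{Bin}(p-db,1/d)$. By Markov's inequality and (2), the conditional probability that $x\notin W^\circ$ is at most $de^{\theta N-\psi(\theta)(p/d-b)}$. Taking expectations and integrating over $W$ proves the lemma. ∎

### 6.2 Proofs Related to Section 5.2

**Proof of Lemma 7.** The vectors $v$ with $\langle\nabla f,v\rangle=0$ almost everywhere form a proper subspace $\mathcal N$.

In case (a), choose a nonzero $n_0\perp\mathcal N$. The axes of each tree form a basis, and $Tm+1\le d$. We can therefore add $m$ axes from each tree in turn to $\{n_0\}$ while keeping the family linearly independent. Let $B_t$ index the axes taken from tree $t$. A biorthogonal family supplies the vectors $v_{t,i}$, together with a vector dual to $n_0$. The latter is not in $\mathcal N$, and we normalize it to obtain $v_*$.

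In case (b), choose a coordinate vector $v_*\notin\mathcal N$. Form $\lfloor(d-1)/m\rfloor$ disjoint blocks of size $m$ from the other coordinates. Give each tree a different set of $k$ blocks, and put $v_{t,i}:=e_i$. For $u\ne t$, some block of $B_t$ is disjoint from $B_u$, which proves (ii). ∎

**Proof of Lemma 8.** (i) If $x+h\in A_H(x)$, then $\Lambda_H(x+h)=\Lambda_H(x)$. The claim follows from translation invariance of Lebesgue measure.

(ii) The first assertion is Hoeffding's inequality. Now condition on the counts, which are independent of $x$. If $S^t_{q_t,i}(x)=S$, the two faces normal to $e^t_i$ lie in a fixed family of $2^S+1$ hyperplanes. The probability that $x$ is within distance $s$ of this family is at most $Cs2^S$.

For $s=K2^{-(F_{t,i}+2y)/d}$ and $dS\le F_{t,i}+y$, this is at most $CK2^{-y/d}\le CKe^{-cy^2/p}$. The boundary of $\mathcal X$ is handled in the same way. Since $F_{t,i}\le\tau(H)$, the other two assertions follow.

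(iii) Under $\mathrm Q_H$, the variable $\log\Lambda_H$ is a sum of $\sum_t|I_t|$ independent terms in $[0,\log2]$. Each has mean $\frac{r+1}d\log(1+\frac1r)=\gamma/d$. By (4) and Hoeffding's inequality, $\mathrm Q_H(\Lambda_H>\bar\Lambda)\le e^{-cp}$. Markov's inequality gives
$$\mathrm Q_H\big(\Omega,\ |\rho(x)|>\delta_*,\ \Lambda_H\le\bar\Lambda\big)\le\bar\Lambda\,\delta_*^{-2}\,\mathbb E\big[\mathbf 1_\Omega\|\rho\|^2\big]\le e^{-\Delta}.\qquad∎$$

**Proof of Lemma 9.** Write $w:=w_{t,j}$ and $\bar M:=2^{k+1}-2$. Put $z(0):=1$ and $z(a):=d^{-1}\sum_iw(i)^a$ for $a\ge1$. Then $z(1)=1$, $z$ is nondecreasing, and $z(a)z(a')\le z(a+a')$ by Hölder's inequality.

Let $V_l$ be the product of the factors of $\nu(y_1)\cdots\nu(y_M)$ coming from steps up to $q+l$, so that $V_\ell=1$. Condition on the points and the first $q+l$ levels. Distinct cells receive independent labels, so a tilted step multiplies $V_l$ on average by $\prod z(a)$, where $a$ runs over the numbers of points in the occupied cells. This factor lies in $[1,z(\bar M)]$ and equals $1$ if all points are separated. Therefore
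$$0\le\mathbb EV_{l+1}-\mathbb EV_l\le z(\bar M)\sum_{\{y,y'\}}\mathbb E\big[V_l\,\mathbf 1\{y'\in A^t_{q+l}(y)\}\big].\tag{5}$$

Fix a pair $y,y'$ with its block $J$, and a word $(i_1,\dots,i_l)\in[d]^l$. Given the points, restrict to the event that the pair stays together and that its path has these labels. We condition step by step. A free step contributes at most $1/d$. A tilted step with label $i$ contributes at most $w(i)^{\bar M}z(\bar M-2)/d$, because $w$ takes values in $\{0\}\cup[1,\infty)$ and at most $\bar M-2$ points lie in other cells.

If $i$ occurs $N_i$ times in the word, the event also requires $2^{S_i}|\langle y-y',e^t_i\rangle|\le2^{-N_i}$ for all $i\in J$. This condition involves only the points and has probability at most $K^m\prod_{i\in J}2^{-N_i}$. Summing over words, each expectation on the right of (5) is at most $K^m\beta^l$, where $\beta:=\max\{1-\frac m{2d},\beta_1\}$ and
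$$\beta_1:=z(\bar M-2)\Big(z(\bar M)-\frac m{2d}\Big(1+\frac1r\Big)^{\bar M}\Big).$$

In case (a), $\bar M=2$ and $r=m$, so $\beta_1=1-\frac{m^2-1}{2md}<1$. In case (b), $r\ge m>8\bar M$. Hence $z(\bar M)\le1+\frac rd(e^{\bar M/r}-1)\le1+2\bar M/d$, and
$$\beta_1\le\exp\big((8\bar M-m)/(2d)\big)<1.$$
Summing (5) over $\ell\le l<\ell+L$ completes the proof. ∎

**Proof of Proposition 10.** Put $s:=2^{-(F_t+2\lambda)/d}$ and $\kappa:=\sum_{i\in B_t}|v_{t,i}|$. Let $\xi_i$, $i\in B_t$, be uniform on $[-s,s]$, independent of each other and of everything else. Expectations below include these variables. If $J_1,\dots,J_k$ are the blocks of $B_t$, define
$$h_a:=\sum_{i\in J_a}\xi_iv_{t,i},\qquad x^\omega:=x+\sum_{a=1}^k\omega_ah_a,\qquad \Box G(x):=\sum_{\omega\in\{0,1\}^k}(-1)^{\omega_1+\dots+\omega_k}G(x^\omega).$$
We apply this to $G(x):=g_t(x+h)-g_t(x)$. Let $\nu$ be as in Lemma 9 with $q=q_t$, so that $\Lambda_{H^+}=\Lambda_H\nu$.

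*Step 1: Staying inside the cell.* For $b=1,2$, let $\mathcal G_b$ be the event that $dS^t_{q_t,i}(x)\ge F_t-\lambda$ for all $i\in B_t$, and that $A_H(x)$ contains the closed balls of radius $b\kappa s$ around $x$ and $x+h$. Apply Lemma 8(ii) with $y=\lambda$, and transfer it to $x+h$ by Lemma 8(i). This gives
$$\mathrm Q_H\big(x+h\in A_H(x),\ \mathcal G_2^c\big)\le Ce^{-c\lambda^2/p}.\tag{6}$$

*Step 2: Inserting the weights.* For $\omega_0\ne0$, put
$$D:=\mathbb E_\xi\prod_{\omega\ne0}\nu(x^\omega),\qquad D_{\omega_0}:=\mathbb E_\xi\prod_{\omega\ne0,\omega_0}\nu(x^\omega).$$
Condition on $x$ and on the first $q_u$ levels of each tree $u$, and suppose that $\mathcal G_1$ holds. Using an independent copy $\xi'$ of $\xi$, each of $D$, $D^2$, $\nu(x)D_{\omega_0}$ and $\nu(x)D_{\omega_0}^2$ is an average of a product of $\nu$ over at most $2^{k+1}-2$ points of $A^t_{q_t}(x)$.

By Lemma 7(i), the coordinates of any two such points differ, throughout some block, by $\pm\xi_i$, $\pm\xi_i'$ or $\pm(\xi_i-\xi_i')$. So Lemma 9 applies with $K=2^{3\lambda/d}$. Since $\lambda=o(\ell)$, all four conditional means lie in $[1,1+Ce^{-cL}]$, while $\nu(x)$ has conditional mean $1$. Expanding $(D-1)^2$ and $\nu(x)(D_{\omega_0}-1)^2$ and using the Cauchy–Schwarz inequality, we obtain
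$$\mathbb E_H\big[\mathbf 1_{\mathcal G_1}|D-1|\big]+\mathbb E_H\big[\mathbf 1_{\mathcal G_1}\nu(x)|D_{\omega_0}-1|\big]\le Ce^{-cL}.\tag{7}$$
Together with (6), this yields
$$\pi(H,t,h;\delta)\le Ce^{-c\lambda^2/p}+\mathbb E_H\Big[\mathbf 1\{\Omega,\mathcal G_2,|G(x)|>\delta\}\prod_{\omega\ne0}\nu(x^\omega)\Big].\tag{8}$$
If $|G(x)|>\delta$, then either $|G(x^{\omega_0})|>2^{-k}\delta$ for some $\omega_0\ne0$, or $|\Box G(x)|>2^{-k}\delta$. We bound these contributions separately.

*Step 3: A large corner.* Take $x^{\omega_0}$ as the new base point, and reverse the signs of $\xi$ in the blocks selected by $\omega_0$. This preserves the set of corners and the law of $\xi$. Moreover, $\mathcal G_2$ at $x$ implies $x^{\omega_0}\in A_H(x)$ and $\mathcal G_1$ at $x^{\omega_0}$. By Lemma 8(i), applied for fixed $\xi$, the contribution to (8) is at most
$$\mathbb E_H\big[\mathbf 1\{\Omega,\mathcal G_1,|G(x)|>2^{-k}\delta\}\,\nu(x)D_{\omega_0}\big].$$
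By (7), this is at most
$$\mathrm Q_{H^+}\big(\Omega,\ x+h\in A_H(x),\ |G(x)|>2^{-k}\delta\big)+Ce^{-cL}.$$
The assumption on $h$ and Lemma 8(ii) for $H^+$, with $y=\Delta/2$, allow us to replace $A_H$ by $A_{H^+}$ at the cost $Ce^{-cp}$. Thus each of the $2^k-1$ corners contributes at most $\pi(H^+,t,h;2^{-k}\delta)+Ce^{-cL}$.

*Step 4: A large alternating sum.* We have $\Box G(x)=\Box g_t(x+h)-\Box g_t(x)$ and
$$\Box g_t=\Box f+\Box\rho-\sum_{u\ne t}\Box g_u.$$
The Lipschitz property gives $|\Box f|\le Cs\le C\delta_*$.

For $u\ne t$, Lemma 7(ii) provides an $a$ such that $h_a$ is orthogonal to all $e^u_i$ with $i\in B_u$. Write $\Box g_u$ as a signed sum of $2^{k-1}$ increments along $h_a$. Then split each of them into successive increments along the axes $e^u_{j'}$ with $j'\notin B_u$. Every resulting displacement $h'$ has length at most $\kappa s\le2^{-\tau(H)/d}$, so $(H,u,h')$ is a short increment. All points involved lie within $2\kappa s$ of $x$ or $x+h$, and hence in $A_H(x)$ on $\mathcal G_2$.

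We have thus bounded $|\Box G(x)|$ by $C\delta_*$ plus boundedly many values of $|\rho|$ and absolute short increments. Their positions relative to $x$ depend only on $\xi$ and $h$. For $\delta\ge C\delta_*$, a union bound and Lemma 8(i), (iii) give
$$\mathrm Q_H\big(\Omega,\ \mathcal G_2,\ |\Box G(x)|>2^{-k}\delta\big)\le Ce^{-cp}+C\,\Pi(\tau(H);\delta/C).$$
The product of weights in (8) is at most $2^{2^kL}$, and $L=o(p)$. Combining this with Step 3 proves the proposition. ∎

**Proof of Proposition 11.** Put $\tau_i:=\max\{\tau_*,\,p+3\Delta-3i\Delta\}$. We prove the assertion with $\tau_i$ as the first argument of $\Pi$, for all $\sigma$, by induction on $i$. Since $\tau_i=\tau_*$ for $i\ge1+1/(3\eta)$, the number of induction steps does not depend on $p$.

Let $(H,t,h)$ be a short increment with front $\tau$, where $h$ is parallel to $e_j^t$ and $j\notin B_t$. Recall that $\max_uq_u\le\tau-6\Delta$. Form $H_0$ by appending free steps to tree $t$ up to depth
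$$q':=\max\big\{q_t,\ \min\{p,\lceil\tau-3\Delta\rceil\}\big\}.$$
Then $H_0$ is admissible, $\mathrm Q_{H_0}=\mathrm Q_H$, and $F_{t,j}(H_0)\le q'\le\tau-\Delta$. By Lemma 8(ii),
$$\pi(H,t,h;\delta)\le\pi(H_0,t,h;\delta)+Ce^{-cp}.\tag{9}$$
If $\tau\ge p+3\Delta$, then $q'\ge p$. In this case $g_t$ is constant on $A_{H_0}(x)$, so $\pi(H_0,t,h;\delta)=0$. This settles $i=0$.

For the induction step, we may assume $\tau_{i+1}\le\tau<p+3\Delta$. Then $q'=\lceil\tau-3\Delta\rceil$ is the largest depth in $H_0$, and $F_t(H_0)\ge\tau+3\Delta$. Given $\sigma$, choose
$$(1+\sigma)/2<\sigma_1<\sigma_2<\sigma_3<1.$$
Define $H_{b+1}:=H_b^+$ as in Proposition 10, and stop at the first $N$ for which tree $t$ has depth at least $p$. Then
$$N\le p/L+1\le\sqrt p,\qquad N\ell\le\Delta+o(p),\qquad \pi(H_N,t,h;\cdot)=0.$$

We check the hypotheses of Proposition 10. Each extension increases $\sum_u|I_u|$ by $L$ and the largest depth by $\ell+L$. The final depth is at most $p+\ell+L\le p+\Delta$. So every $H_b$ is admissible. Next,
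$$\tau(H_b)=F_t(H_b)\ge\tau+3\Delta\ge\max\{\tau_i,\tau_*+2\Delta\}.$$
Finally, steps tilted against $j$ add nothing to $F_{t,j}$, so $F_{t,j}(H_b)\le q'+N\ell\le\tau-\Delta$. Since $|h|\le2^{-\tau/d}$, the condition on $h$ holds.

The induction hypothesis, applied with $\sigma_3$, gives $\sigma''<1$ such that $\Pi(\tau_i;e^{p^{\sigma''}}\delta_*)\le e^{-p^{\sigma_3}}$. Choose $\sigma'$ with $\max\{\sigma'',1/2\}<\sigma'<1$, and let $\delta:=e^{p^{\sigma'}}\delta_*$. Then $2^{-kN}\delta/C\ge e^{p^{\sigma''}}\delta_*$ for large $p$. Using (9) and applying Proposition 10 $N$ times, we find
$$\pi(H,t,h;\delta)\le Ce^{-cp}+CN2^{kN}\Big(e^{-cp^{2\sigma_1-1}}+2^{2^kL}e^{-p^{\sigma_3}}\Big).$$
Since $2\sigma_1-1>\sigma>1/2$ and $\sigma_3>\sigma_2$, the right side is at most $e^{-p^\sigma}$ for large $p$. ∎

### 6.3 Proofs Related to Section 3

**Proof of Theorem 1.** Let $f_b$ be obtained by averaging $f$ over the dyadic cubes of side $2^{-b}$. Then $\|f-f_b\|_\infty\le C2^{-\alpha b}$. Hence $f_b-f_{b-1}=\sum_Wc_W\mathbf 1_W$, where $W$ runs over these cubes and $|c_W|\le C2^{-\alpha b}$. Define
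$$g:=f_0+\sum_{1\le b\le p/d}\ \sum_Wc_W\mathbf 1_{W^\circ}\in E_p.$$
The cubes at level $b$ are disjoint. By Lemma 6 with the maximizing $\theta$, replacing $W$ by $W^\circ$ at this level causes an error with expected squared norm at most
$$Cp\exp\big(-b(\alpha\log4-\theta^2/T)-(p/d-b)\psi(\theta)\big)\le Cp\,e^{-\Gamma_0p/d}.$$
Also $\|f-f_{\lfloor p/d\rfloor}\|^2\le Ce^{-\Gamma_0p/d}$. The triangle inequality in $L_2(\mathrm P_Z\otimes\mu)$ completes the proof. ∎

**Proof of Proposition 2.** For $0\le b\le p$, let $f(x):=c2^{-\alpha b}\sin(2\pi2^bx_1)$, which lies in $\mathcal C^\alpha$ for a small absolute constant $c$. Let $\phi$ exchange the halves of each dyadic interval of length $2^{-b}$ in the first coordinate. Then $f\circ\phi=-f$.

The set $U:=\{x:S^t_{p,1}(x)=b\text{ for all }t\}$ is invariant under $\phi$, and every $g\in E_p$ satisfies $g\circ\phi=g$ on $U$. Thus $\int_Ufg\,d\mu=0$, and
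$$\mathbb E\operatorname{dist}^2(f,E_p)\ge\mathbb E\int_Uf^2d\mu\ge c\Big(4^{-\alpha b/T}\,\mathrm P\big(\mathrm{Bin}(p,1/d)=b\big)\Big)^T.$$
For some $b$, the expression in parentheses is at least $(p+1)^{-1}\mathbb E\,4^{-\alpha\mathrm{Bin}(p,1/d)/T}$. Now apply (2). ∎

**Proof of Theorem 3.** Let $s_*:=2^{-(\tau_*+\Delta)/d}$. By Lemma 7(iii) and the almost everywhere differentiability of $f$, there is $c_0>0$ such that the deterministic set
$$U:=\{x\in\mathcal X:\ x+s_*v_*\in\mathcal X,\ |f(x+s_*v_*)-f(x)|\ge c_0s_*\}$$
has measure at least $c_0$ for large $p$. By Lemma 8(ii), $A_{H_*}(x)$ contains the closed ball of radius $s_*$ around $x$, except with $\mathrm Q_{H_*}$-probability $Ce^{-cp}$.

Suppose that this inclusion holds and that $x\in U$. By Lemma 7(iii), the increment of each $g_t$ along $s_*v_*$ splits into at most $d$ short increments within the ball. As $f=\sum_tg_t-\rho$, one of these increments, or one of two values of $\rho$, has absolute value at least $c_0s_*/(dT+2)$. Since $s_*/\delta_*=2^{\Delta/d}$, this exceeds $e^{p^{\sigma'}}\delta_*$ for any fixed $\sigma'<1$ and large $p$. Proposition 11 with $\sigma=2/3$ and Lemma 8(i), (iii) therefore give
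$$\mathrm Q_{H_*}(\Omega,\ x\in U)\le Ce^{-p^{2/3}}.\tag{10}$$

It remains to return to the original law. The left side of (10) equals $\mathbb E[\mathbf 1_\Omega\Xi]$, where $\Xi:=\int_U\Lambda_{H_*}d\mu$ has mean $\mu(U)$. Two independent points with law $\mu$ share a depth-$p_0$ cell in some tree with probability at most $C2^{-p_0}$. If they share none, their weights $\Lambda_{H_*}$ are conditionally independent with mean one. In any case $\Lambda_{H_*}\le2^{Tp_1}$. Hence
$$\operatorname{Var}\Xi\le C4^{Tp_1}2^{-p_0}=C2^{-Tp_1},$$
and consequently
$$c_0\,\mathrm P_Z(\Omega)\le\mathbb E[\mathbf 1_\Omega\Xi]+\sqrt{\operatorname{Var}\Xi}\le Ce^{-p^{2/3}}.$$
By the Borel–Cantelli lemma, almost surely, all large $p$ satisfy
$$\operatorname{dist}^2(f,E_p)>\delta_*^2e^{-\Delta}/\bar\Lambda\ge\exp(-\gamma p/d-C'\eta p),$$
where $C'$ depends only on $d$, $r$ and $T$. Choosing $\eta<\epsilon/(C'd)$ proves the theorem. ∎

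**Proof of Corollary 4.** (i) Fix $\theta$ with $\psi(\theta)\ge\alpha\log4$. Theorem 1 gives $\underline\Gamma\ge\alpha\log4-\theta^2/T$. The opposite bound follows from Proposition 2 and the expansion $\psi(\theta)=\theta-\frac12(1-\frac1d)\theta^2+O(\theta^3)$.

(ii) The lower bound is (3). For the upper bound, put $m:=\lfloor(d-1)/(k2^k)\rfloor\ge2^{k+4}$. Then
$$\binom{\lfloor(d-1)/m\rfloor}k\ge\binom{k2^k}k\ge2^{k^2},\qquad 2km\ge k(m+1)\ge d\,2^{-k}.$$
Theorem 3(b) with $f(x)=x_1$ gives $\overline\Gamma\le\gamma(km)\le1+2^k/d$. This bound holds for every $\alpha$ and every $T\le2^{k^2}$.

(iii) Take $k:=\lceil\sqrt{\log_2T}\,\rceil$. Then $4^k\le4d^{2/\sqrt5}$, so $d>16k4^k$ for large $d$. The preceding bound and Proposition 2 give $\overline\Gamma\le\min\{1+o(1),\alpha\log4\}$. Theorem 1 with $\theta=\log T$, together with (2), gives
$$\underline\Gamma\ge\min\{1,\alpha\log4\}-(2+\log^2T)/T.\qquad∎$$

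**Proof of Theorem 5.** Let $g$ be the orthogonal projection of $f$ onto $E_p$, and let $\|\cdot\|_n$ be the empirical norm. The space $E_p$ lies in the span of the tensor Haar functions that need at most $p$ binary digits in total. These fall into at most $(p+1)^d$ levels, and the squares of the normalized functions at each level sum to at most $2^p$. Hence the squares of any orthonormal basis of $E_p$ sum to at most $D:=(p+1)^d2^p$ at every point.

Given the trees, the empirical Gram matrix of such a basis has size at most $D$ and mean equal to the identity. It is a sum of independent positive semidefinite matrices of norm at most $D/n$. For such sums, the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) yields
$$\mathrm P(\lambda_{\min}\le1/2)\le De^{-n/(8D)},\qquad \mathrm P(\lambda_{\max}\ge y)\le D(e/y)^{yn/D}\quad(y\ge e).\tag{11}$$

(i) By (11), with probability tending to one,
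$$\|f_{\mathrm D}-g\|^2\le2\|f_{\mathrm D}-g\|_n^2\le4\|f-g\|_n^2+4\|\widehat\varepsilon\|_n^2,$$
where $\widehat\varepsilon$ is the empirical projection of the noise onto $E_p$. The right side has expectation at most $4\,\mathbb E\operatorname{dist}^2(f,E_p)+4T2^p/n$. The claim follows from Theorem 1 and Markov's inequality.

(ii) Put $p^*:=\lceil d\log n/(\gamma+d\log2)\rceil$. If $p\le p^*$, then $E_p\subset E_{p^*}$, and Theorem 3 gives the claim.

Suppose that $p>p^*$ and $2^p\le n$. Each leaf of the first tree is empty with probability at most $1/e$, and these events are negatively correlated. By Chebyshev's inequality, at least $2^{p-1}$ leaves are occupied with probability tending to one. Given the trees and such a design, $n\|f_{\mathrm D}-g\|_n^2$ has a noncentral chi-square law with at least $2^{p-1}$ degrees of freedom. It therefore exceeds $2^{p-2}$ with probability tending to one. Using (11) with $y=n^{\epsilon/2}$, we conclude that, with probability tending to one,
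$$\|f_{\mathrm D}-f\|^2\ge\|f_{\mathrm D}-g\|^2\ge n^{-1-\epsilon/2}\,2^{p^*-2}\ge n^{-\gamma/(\gamma+d\log2)-\epsilon}.\qquad∎$$
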